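\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\ob}{\overline{\beta}}
\newcommand{\oW}{\overline{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Discrete Controls with Many Levels: Limits of Random Forest Estimation in the Conditional Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
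Random forests for the model $\E[Y|X,Z]=X\beta(Z)$ can accommodate a discrete control by splitting one level against the rest. This paper determines how fast the number of levels $m$ may grow, in a benchmark with $d$ continuous controls, a uniform design, a regressor $X=\pm1$ and Gaussian noise. For the honest forest of Masini and Medeiros, which draws split directions at random, the limit is of order $\log(s/k)$, where $s$ is the subsample size and $k\asymp s^\eta$ the leaf size. When $\eta\geq2/(d+2)$ there is a sharp threshold at $d^{-1}\log_2(s/k)$. Choosing greedily among all controls raises the limit only to $n^{2/(d+2)}$, up to logarithms, although a separate histogram for each level is consistent whenever $m=o(n)$. No data-independent encoding with polynomially many columns improves this exponent. More generally, let greedy trees use $e^r$ subsets of levels chosen independently of the data, with $\log(m+1)\leq r\leq m$ and $s\asymp n$. Over a class of smooth increasing coefficient functions, the best attainable worst-case mean squared error is then $\min\{1,\,m\,n^{-2/(d+2)}r^{-d/(d+2)}\}$ up to logarithms. The lower bounds hold for additive coefficient functions and any number of trees.

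\vspace{8pt}
\noindent\textbf{Keywords}: random forests; heterogeneous partial effects; categorical variables; lower bounds.
\end{abstract}

\section{Introduction}

Partial effects often vary across states, industries, schools or hospitals, as well as with continuous characteristics. Random forests are attractive in this setting because they are meant to discover such heterogeneity without being told where to look. \citet{MM} propose a forest for the conditional linear model and extend it to discrete controls through splits that separate one level from all the others. A standard regression tree makes the same splits when a categorical variable is coded by dummies.

Their extension (Section 3.3 and Theorem 5 of that paper) holds the number of levels fixed. This paper asks how far that restriction can be relaxed, both for their algorithm and for its greedy counterpart.

\subsection{Motivation}

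Suppose there are $d$ continuous controls and one discrete control with $m$ equally likely levels. A separate histogram for each level estimates a Lipschitz coefficient function with mean squared error of order $(m/n)^{2/(d+2)}$. This partition can be built from one-versus-rest splits. Neither the sample size nor the form of the splits is therefore an obstacle when $m=o(n)$.

The obstacle is the order in which splits are made. A continuous split can halve the sample, whereas a discrete split removes a single level. If directions are drawn at random, the sample runs out after logarithmically many levels have been removed.

A greedy tree meets a different problem. Isolating one level lowers the variance in a cell by about $1/m$, and halving a side of length $h$ lowers it by about $h^2$. The tree thus prefers continuous splits until $h\approx m^{-1/2}$. By then a cell holds about $nm^{-1-d/2}$ observations per level, which is less than one once $m>n^{2/(d+2)}$. It remains to show that averaging many trees cannot recover the lost information, and that greedy trees do succeed below this scale.

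\subsection{Main contributions and comparison to the literature}

All results are for the benchmark in Assumption \ref{ass}: uniform independent controls, $X=\pm1$ and Gaussian noise.

First, the forest of \citet{MM}, with polynomial leaf size, is consistent for up to $(1-\delta)d^{-1}\log_2(s/k)$ levels. It can be inconsistent beyond a constant multiple of that number, and the multiple can be taken arbitrarily close to one when $k\gtrsim s^{2/(d+2)}$ (Theorem \ref{thm:random}).

Second, we bound from below the risk of greedy forests under every data-independent encoding of the discrete control (Theorem \ref{thm:lower}). The bound covers honest, subsampled and bootstrap forests of any size. The proof shows that the prediction of the entire forest at a point essentially uses the category labels of nearby observations only. An information inequality then applies to the forest itself.

Third, an honest greedy tree attains this bound up to logarithms when $s\asymp n$, over coefficient functions whose partial derivatives are bounded above and away from zero (Theorem \ref{thm:upper}). A one-versus-rest tree can reach exponentially many sets of levels, so the usual union bound over cells is too weak here. Lemma \ref{lem:path} avoids it.

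The practical difficulty is well known. \citet{JHAW} observe that trees may largely ignore dummy-coded factors with many levels, and propose encodings justified by a latent-state model. \citet{Au} studies levels that are absent from a node, and \citet{WK} compare encodings empirically. \citet{IK} prove consistency of survival forests for factors with fixed numbers of levels. \citet{LM} establish a preference of CART for continuous over categorical predictors in a study of variable importance. We are not aware of earlier thresholds or matching rates for a factor with a growing number of levels alongside continuous covariates.

Known lower bounds for trees have other sources. \citet{TAY} show that single honest trees do not exploit additivity. \citet{TKB} show that greedy splitting fails on pure interactions, and \citet{CKY} derive lower bounds on the uniform error from unbalanced splits. Our examples are additive, the loss is integrated, and the failure persists under balanced continuous splits and averaging.

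We use several existing ideas. Honesty and $\alpha$-regularity are adapted from \citet{WA}. Lemma \ref{lem:gain} is a weighted version of the concentration bound for impurity decreases in \citet{XCT}, who also show that a stopping rule based on impurity decrease can attain nearly optimal rates. The hyperbolic neighborhood in the proof of Theorem \ref{thm:lower} comes from the potential nearest neighbors of \citet{LJ}. The last step of the rate bound is Assouad's method \citep{Tsy}.

\subsection{Outline of the Paper}

Section \ref{S:setup} describes the model and the algorithms. Section \ref{S:main} states the results, and Section \ref{S:conc} concludes. The theorems are proved in Appendix \ref{A:proofs}, using two lemmas from Appendix \ref{A:lemmas}.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$. A box is an axis-aligned rectangle $A\subseteq[0,1]^d$, with volume $|A|$ and side lengths $h_1,\dots,h_d$. A cell is a set $R=A\times S$ with $S\subseteq[m]$. The law of $Z$ is $\mu$, the norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(\mu)$, and $\beta_R:=\E[\beta(Z)|Z\in R]$. We write $x_n\lesssim y_n$ if $x_n\leq Ky_n$ for all large $n$, and $x_n\asymp y_n$ if the reverse also holds. Constants such as $K$ depend only on quantities held fixed, never on $n$, $m$, $r$ or the number of trees.

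\section{Setup}\label{S:setup}

\begin{assumption}[Benchmark Model]\label{ass}
The sample consists of $n$ independent copies of $(Y,X,Z)$, where
\[
Y=X\beta(Z)+\epsilon,\qquad Z=(U,C).
\]
Here $U$ is uniform on $[0,1]^d$, $C$ is uniform on $[m]$, $X$ takes values in $\{-1,1\}$, $\epsilon\sim\mathsf N(0,1)$, and the four are independent. The dimension $d\geq1$ is fixed and $2\leq m=m_n\leq n$.
\end{assumption}

This covers a centered randomized treatment and, with $X\equiv1$, ordinary regression. Put $W:=XY$, so that $W-\beta(Z)$ is standard normal and independent of $Z$. The least-squares coefficient in a cell is the mean of $W$ there.

Fix $L\geq d+1$. Let $\cF$ be the class of functions $\beta(u,c)$ that are continuously differentiable in $u$ and satisfy
\[
|\beta|\leq L,\qquad 1/L\leq\partial\beta/\partial u_j\leq L\quad\text{for all }j\in[d].
\]
The dependence on $c$ is otherwise unrestricted. The discrete splits available to a tree are specified by a \emph{dictionary} $\cD$ of subsets of $[m]$.

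\begin{example}[One versus the rest]
The rule of \citet{MM} and dummy coding both correspond to $\cD=\{\{c\}:c\in[m]\}$.
\end{example}

\begin{example}[Numerical encodings]
If the levels are mapped into $\mathbb R^p$ and the tree thresholds the resulting columns, then $|\cD|\leq p(m-1)$. This covers integer codes, binary codes, hashing and random projections.
\end{example}

\begin{example}[All subsets]
The categorical splits of \citet{BFOS} correspond to $\cD=2^{[m]}$.
\end{example}

Each tree has its own randomness $\omega$, i.i.d.\ across trees and independent of the data. The dictionary may depend on $\omega$. The tree uses one of three sampling schemes.
\begin{itemize}
\item \emph{Honest}: draw $s\leq n$ observations without replacement. Use $\lceil s/2\rceil$ of them as the structure sample and the others as the estimation sample.
\item \emph{Subsampled}: use the same $s\leq n$ observations, drawn without replacement, for both purposes.
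\item \emph{Bootstrap}: use the same $s=n$ observations, drawn with replacement, for both purposes.
\end{itemize}
Let $w_i$ be the multiplicity of observation $i$ in the structure sample, and let $s_0:=\sum_iw_i\in[s/2,s]$. For a cell $R$, let $\widehat N_R$ and $\oW_R$ be its total weight and its weighted mean of $W$. The \emph{size} of $R$ is its number of distinct structure observations.

A \emph{continuous split} of $R=A\times S$ cuts one side of $A$. The threshold is placed between the two sample values it separates, by a fixed rule depending on those values. A \emph{discrete split} divides $S$ into $S\cap T$ and $S\setminus T$ for some $T\in\cD$. A split is \emph{admissible} if both children have size at least $k\geq1$ and, for a continuous split, at least $\alpha$ times the size of $R$. The constant $\alpha\in[0,1/2)$ is fixed. We exempt discrete splits from this balance condition, since it would otherwise forbid one-versus-rest splits of large cells as soon as $m>1/\alpha$.

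The \emph{gain} of a split of $R$ into $R_1$ and $R_2$ is the reduction in the residual sum of squares,
\[
\hG:=\frac{\widehat N_{R_1}\widehat N_{R_2}}{\widehat N_R}\big(\oW_{R_1}-\oW_{R_2}\big)^2.
\]
The \emph{best} split in a list is the admissible one with the largest gain, with ties broken in a fixed order. A \emph{stopping rule} declares a node to be a leaf as an arbitrary function of its cell, its depth, its size and the largest available gain.

\begin{algorithm}[H]
\caption{Forest with a discrete control}
For $b=1,\dots,B$, draw $\omega_b$ and split $[0,1]^d\times[m]$ recursively by one of the following rules.
\begin{description}
\item[(R) Random direction.] The dictionary consists of the singletons. Stop if no continuous split is admissible. Otherwise draw one of the $d+1$ controls uniformly, redrawing if it has no admissible split, and make its best split.
\item[(G) Greedy.] Make the best split over all controls, unless none is admissible or the stopping rule applies.
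\item[(G$_\gamma$) Greedy with column sampling.] The dictionary consists of the singletons. At each node, draw independently a subset of the $d$ continuous controls and $m$ dummies that contains each continuous control with probability at least $\gamma$. Apply (G) to these columns only.
\end{description}
On each leaf, let $\hb(\cdot,\omega_b)$ be the mean of $W$ over the estimation sample, or zero if there is no such observation. Return $\ob:=B^{-1}\sum_{b=1}^B\hb(\cdot,\omega_b)$.
\end{algorithm}

Rule (R) with honest sampling is the forest of \citet{MM}, with uniformly drawn directions. Rules (G) and (G$_\gamma$) with bootstrap sampling give the forests of \citet{Bre}, applied to the encoded data.

\section{Main Results}\label{S:main}

Throughout this section, Assumption \ref{ass} holds and the number of trees $B=B_n\geq1$ is arbitrary.

\subsection{Random Directions}

Define
\[
m^*:=\frac1d\log_2\frac sk,\qquad \kappa_\alpha:=\frac{1}{\log_2(1/(1-\alpha))}.
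\]

\begin{theorem}[Logarithmic Threshold]\label{thm:random}
Consider honest sampling and rule (R), with $\alpha\in(0,1/2)$, $s\to\infty$ and $k\asymp s^\eta$ for some $\eta\in(0,1)$. Fix $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] If $m\leq(1-\delta)m^*$, then $\E\|\ob-\beta\|^2\to0$, uniformly over all $\beta$ that are bounded by $L$ and $L$-Lipschitz in $u$.
\item[(b)] Let $\kappa=1$ if $\eta\geq2/(d+2)$ and $\kappa=\kappa_\alpha$ otherwise. If $m\geq(1+\delta)\kappa m^*$, then for $\beta(u,c)=u_1+\dots+u_d+c/m$,
\[
\liminf_{n\to\infty}\|\E\ob-\beta\|>0.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The failure in (b) is a bias, so additional trees do not reduce it. It does not contradict Theorem 5 of \citet{MM}, but it shows that their result cannot extend beyond logarithmically many levels. For a sense of scale, $d=2$ and $s/k=1000$ give $m^*\approx5$.
\end{remark}

\subsection{Greedy Splitting}

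The relevant rate is
\[
\rho(r):=m\,n^{-2/(d+2)}\,r^{-d/(d+2)}.
\]
It ranges from $\rho(1)=mn^{-2/(d+2)}$ down to the histogram rate $\rho(m)=(m/n)^{2/(d+2)}$.

Fix any $f\in\cF$ that does not depend on $c$ and satisfies $|f|\leq L-1$, for instance $f(u)=u_1+\dots+u_d$. For $\theta\in\{-1,1\}^{\lfloor m/2\rfloor}$, set $g_\theta(2l-1)=\theta_l$ and $g_\theta(2l)=-\theta_l$, with $g_\theta(m)=0$ if $m$ is odd. For $a\in(0,1]$, let $\cR(a)$ be the risk $\E\|\ob-\beta\|^2$ at
\[
\beta(u,c)=f(u)+a\,g_\theta(c),
\]
averaged uniformly over $\theta$. These functions belong to $\cF$, so $\cR(a)$ is a lower bound for the worst-case risk over $\cF$.

\begin{theorem}[Lower Bound for Every Dictionary]\label{thm:lower}
Consider any of the three sampling schemes, any $s$ and $k$, and any stopping rule. In (a) and (b), the trees follow rule (G) with $|\cD(\omega)|\leq e^r$, where $1\leq r\leq m$.
\begin{itemize}
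\item[(a)] There is $a=a_n\in(0,1]$ such that
\[
\cR(a)\gtrsim(\log n)^{-d-4}\min\big\{1,\ (s/n)^{d/(d+2)}\rho(r)\big\}.
\]
\item[(b)] If $\rho(r)\geq(\log n)^{d+9}$, then $\liminf_n\cR(1)\geq1$.
\item[(c)] Under rule (G$_\gamma$), if $\rho(1/\gamma)\geq(\log n)^{d+9}$, then $\liminf_n\cR(1)\geq1$.
\end{itemize}
\end{theorem}

\begin{remark}
The constant $1$ in (b) and (c) is the limiting variance of the categorical effect. Asymptotically, the forest is no better than the predictor $f$, which ignores the discrete control. Part (c) includes the common choice of offering one third of the columns at each node.
\end{remark}

\subsection{Sharpness}

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
For an integer $1\leq r\leq m$, let $\cD_r:=\{T\subseteq[m]:1\leq|T|\leq r\}$. Consider rule (G) with dictionary $\cD_r$, honest sampling, $s=n$, $k=1$ and $\alpha\in(0,1/2)$. Place each threshold at a multiple of $n^{-4}$ whenever possible. Stop at $A\times S$ when the largest gain is less than $\min\{r,|S|\}\log^3n$. Then
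\[
\sup_{\beta\in\cF}\E\|\ob-\beta\|^2\lesssim\min\{1,\ \rho(r)\log^4n\}.
\]
\end{theorem}

Since $|\cD_r|\leq(m+1)^r$, we may apply Theorem \ref{thm:upper} with $\lfloor r/\log(m+1)\rfloor$ in place of $r$. Together with Theorem \ref{thm:lower}(a), this gives the following.

\begin{corollary}[Optimal Rate over Dictionaries]\label{cor}
Let $\log(m+1)\leq r\leq m$ and fix $\sigma\in(0,1]$. Among forests that follow rule (G) with $s\geq\sigma n$ and $|\cD|\leq e^r$, the smallest worst-case risk over $\cF$ equals $\min\{1,\rho(r)\}$ up to powers of $\log n$.
\end{corollary}

\begin{remark}
Take $m\asymp n^\lambda$ with $\lambda\in(0,1)$. If $\lambda<2/(d+2)$, greedy one-versus-rest trees can be tuned to be consistent over $\cF$. If $\lambda>2/(d+2)$, consistency over $\cF$ under rule (G) requires
\[
\log|\cD|\geq n^{(\lambda(d+2)-2)/d-o(1)},
\]
whatever the subsample size. This rules out every data-independent encoding with polynomially many columns. With all subsets available, Theorem \ref{thm:upper} gives consistency for every $\lambda<1$.
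\end{remark}

\section{Conclusions}\label{S:conc}

In the benchmark model, the number of levels that a forest can handle depends on how splits are chosen. It is logarithmic for one-versus-rest splits along random directions. Up to logarithms, it is $n^{2/(d+2)}$ for greedy splits with the best dictionary of polynomial size, and $n$ for greedy splits over all subsets.

The lower bounds carry over to any model that contains the benchmark. The upper bounds are proved only within it, and Theorem \ref{thm:upper} uses the lower bound on the partial derivatives. For $s=o(n)$, Theorem \ref{thm:lower}(b) still gives the consistency threshold, but we have not determined the optimal rate. Our results do not cover encodings estimated from the data, pruning after the tree is grown, or boosting. The bound in Theorem \ref{thm:lower}(c) weakens as $\gamma\to0$, and we do not claim that it is sharp there.

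\appendix

\section{Proofs}\label{A:proofs}

We write $\hb$ for a single tree and $\Pi\beta$ for the function equal to $\beta_R$ on each of its leaves $R$. A \emph{median cut} of a cell of size $N$ sends $\lfloor N/2\rfloor$ distinct observations to the left. The \emph{main path} of a point $u$ follows the child containing $u$ at continuous splits and the ``rest'' child at one-versus-rest splits. We record two elementary facts.

First, define the population gain of a split by
\[
G:=s_0\frac{\mu(R_1)\mu(R_2)}{\mu(R)}(\beta_{R_1}-\beta_{R_2})^2.
\]
Suppose side $j$ is cut at a fraction $t$ of its length, giving children $R^-$ and $R^+$. Uniform points of the two children can be coupled to differ only in coordinate $j$, by a nonnegative amount with mean $h_j/2$. Hence, for $\beta\in\cF$,
\begin{equation}\label{eq:pop}
\frac{h_j}{2L}\leq\beta_{R^+}-\beta_{R^-}\leq\frac{Lh_j}{2},\qquad G\asymp s_0\mu(R)\,t(1-t)\,h_j^2.
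\end{equation}

Second, under honest sampling and given the partition, the number $N'$ of estimation observations in a leaf $R$ is $\mathrm{Binomial}(\lfloor s/2\rfloor,\mu(R))$. For $|\beta|\leq L$ and $z\in R$, it follows that
\begin{equation}\label{eq:honest}
\E\big[(\hb(z)-\beta_R)^2\,\big|\,\text{partition}\big]\lesssim\E\Big[\frac1{N'+1}\,\Big|\,\text{partition}\Big]\lesssim\min\Big\{1,\frac1{s\mu(R)}\Big\}.
\end{equation}
By Jensen's inequality, the risk of the forest is at most that of one tree.

\subsection{Proof of Theorem \ref{thm:random}}

Whenever $m\lesssim\log s$, we apply Lemma \ref{lem:gain} to the subsample, with $s$ in place of $n$, $\cS=2^{[m]}$ and $r=m$. Then $\tau\lesssim\log^3s$. On the event of the lemma, every cell with $\max\{\widehat N_R,s_0\mu(R)\}\geq k$ satisfies
\begin{equation}\label{eq:count}
\widehat N_R=\big(1+O(\sqrt{\tau/k})\big)s_0\mu(R).
\end{equation}
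In particular, every leaf has mass $\gtrsim k/s$, and every continuous split has $t\in[\alpha/2,1-\alpha/2]$. For large $s$, a node is split exactly when its size is at least $2k$.

\subsubsection*{Proof of (a)}

Put $J:=\lfloor(1-\delta/2)\log_2(s/k)\rfloor$ and $v_0:=3km/s_0$. By \eqref{eq:count}, a box of volume at least $v_0$ holds at least $2k$ structure observations of each level.

Let $(U^*,C^*)\sim\mu$ be an independent test point. Follow its path until it has undergone $J$ continuous splits or has reached a leaf. For each value of $C^*$, the boxes at which such paths end partition $[0,1]^d$ into at most $2^J$ pieces. The final box therefore has volume below $v_0$ with probability at most $2^Jv_0\to0$.

If the final box has volume at least $v_0$, the final node is not a leaf, so $J$ continuous splits were made. Moreover, each draw of the discrete control along the way reduced the current set of levels, unless that set was already $\{C^*\}$.

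The controls drawn along the path, including redraws, are i.i.d.\ uniform. We extend this sequence beyond the end of the path. By the law of large numbers, each of the $d+1$ controls appears $(1+o_\P(1))J/d$ times up to the $J$th continuous draw. With probability tending to one, the discrete control thus appears at least $m$ times. The leaf of the test point then has the single level $C^*$, and its sides are at most $(1-\alpha/2)^{J/(2d)}\to0$.

Hence $\E\|\beta-\Pi\beta\|^2\to0$ uniformly in $\beta$. By \eqref{eq:honest}, $\E\|\hb-\Pi\beta\|^2\lesssim1/k+s^{-6}$, which proves (a).

\subsubsection*{Proof of (b)}

Let $J(u)$ be the number of continuous splits on the main path of $u$. We first show that, with probability tending to one uniformly in $u$,
\begin{equation}\label{eq:depth}
J(u)\leq(1+\delta/4)\,\kappa\log_2(s/k).
\end{equation}
Each continuous split multiplies the size by at most $1-\alpha$. This proves \eqref{eq:depth} for $\kappa=\kappa_\alpha$, whatever the value of $\eta$.

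Now let $\eta\geq2/(d+2)$. Along subsequences with $m\geq2\kappa_\alpha m^*$, we can run the proof with $\kappa=\kappa_\alpha$. We may therefore assume $m\lesssim\log s$. Put $\varepsilon:=\delta/(8\kappa_\alpha)$ and $J:=\lfloor(1-\varepsilon)\log_2(s/k)\rfloor$. With probability tending to one, no coordinate appears more than $(1+\varepsilon/4)J/d$ times among the first $J$ continuous draws.

We claim that the first $J$ continuous splits on the path all have $|t-1/2|\leq1/\log s$. Suppose this holds for the splits above the current node $R$. Each of them multiplied one side by at least $2^{-1-\varepsilon/4}$. Since $(1+\varepsilon/4)^2(1-\varepsilon)\leq1-\varepsilon/2$, all current sides are at least $(k/s)^{(1-\varepsilon/2)/d}$. Using $k/s\gtrsim s^{-d/(d+2)}$, we get
\[
H:=s_0\mu(R)h_j^2\geq\frac{s_0}{m}\Big(\frac ks\Big)^{(1-\varepsilon/2)(d+2)/d}\gtrsim\frac{s^{\varepsilon/2}}{\log s}.
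\]
For the given $\beta$, a cut along $j$ has $G=Ht(1-t)/4$. The median cut is admissible and has $t=1/2+O(\sqrt{\tau/k})$. By Lemma \ref{lem:gain}(b), the best cut satisfies
\[
\sqrt{t(1-t)}\geq\tfrac12-O\big(\sqrt{\tau/k}+\sqrt{\tau/H}\big).
\]
The error is bounded by a negative power of $s$, and the claim follows by induction.

After these $J$ splits, the volume is at most $(1/2+1/\log s)^J\lesssim2^{-J}$, so the size is $\lesssim k(s/k)^\varepsilon$. At most $\kappa_\alpha\varepsilon\log_2(s/k)+O(1)$ further continuous splits are possible. This proves \eqref{eq:depth} with $\kappa=1$.

By \eqref{eq:depth} and the law of large numbers, the main path has at most $(1+\delta/2)\kappa m^*$ discrete splits, with probability tending to one. Its leaf then retains a set $S$ of at least $\delta m/4$ levels. The function $\Pi\beta(u,\cdot)$ is constant on $S$, whereas the values of $\beta(u,\cdot)$ are at least $1/m$ apart. Thus
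\[
\frac1m\sum_{c\in S}\big(\beta(u,c)-\Pi\beta(u,c)\big)^2\geq\frac{|S|(|S|^2-1)}{12m^3},
\]
and integrating over $u$ gives $\liminf_n\E\|\beta-\Pi\beta\|^2\geq(\delta/4)^3/12$.

Given the partition, the mean of $\hb$ on a leaf $R$ is $p_R\beta_R$, where $p_R\leq1$ is the probability that $R$ holds an estimation observation. So $\langle\beta,\E\ob\rangle\leq\E\|\Pi\beta\|^2$, and
\[
\|\beta\|\,\|\beta-\E\ob\|\geq\langle\beta,\beta-\E\ob\rangle\geq\E\|\beta-\Pi\beta\|^2.
\]
Since $\|\beta\|\leq d+1$, the result follows.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Probabilities and expectations in this proof include the uniform draw of $\theta$. Let $M:=\max_i|W_i|$. Every tree prediction is bounded by $M$ in absolute value, and $\E M^4\lesssim\log^2n$. Put
\[
\tau:=r\log^2n,\qquad\tau_1:=r\log^4n,\qquad
v:=\max\Big\{\Big(\frac{\tau_1}{s}\Big)^{d/(d+2)},\Big(\frac{a^2\tau_1}{m}\Big)^{d/2}\Big\}\geq\frac1n.
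\]
Call a box $A$ \emph{large} if $|A|>v$. A large box satisfies
\begin{equation}\label{eq:large}
s|A|^{1+2/d}\geq(\log n)^2\max\big\{\tau,\ s|A|a^2\tau/m\big\}.
\end{equation}

\subsubsection*{Step 1: Continuous splits win in large boxes}

The weights are at most $\log n$ with probability at least $1-n^{-6}$. For the bootstrap, this follows from $\P(w_i\geq x)\leq1/x!$ for integers $x$. Let $\cS$ consist of $[m]$, the sets in $\cD(\omega)$ and their complements. Given $(\omega,\theta)$, apply Lemma \ref{lem:gain} to the weights $w_i$ and also to the weights $\1\{w_i>0\}$.

Consider $R=A\times S$ with $A$ large, $S\in\cS$ and $|S|\geq m/2$. By \eqref{eq:large}, its expected size is at least $s|A|/(4\log n)\geq\tau(\log n)/4$. So its size diverges, and its median cuts have $t=1/2+o(1)$. If any split of $R$ is admissible, its size is at least $2k$, and its median cuts are admissible too.

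The longest side of $A$ has length $h\geq|A|^{1/d}$. By \eqref{eq:pop}, the median cut of that side has
\begin{equation}\label{eq:median}
G\gtrsim s|A|h^2\geq s|A|^{1+2/d}.
\end{equation}
By \eqref{eq:large} and Lemma \ref{lem:gain}(b), its empirical gain strictly exceeds that of every discrete split of $R$ into sets from $\cS$ for which
\begin{equation}\label{eq:weak}
G\leq4s|A|a^2\tau/m.
\end{equation}

We now verify \eqref{eq:weak} for $S=[m]$. Take $T\in\cD(\omega)$ with $p:=|T|/m\in(0,1)$, and put $\Sigma_T:=\sum_{c\in T}g_\theta(c)$. Since $g_\theta$ sums to zero, the split along $T$ has
\[
G=\frac{s_0|A|a^2\,\Sigma_T^2}{m^2p(1-p)}.
\]
Only pairs $\{2l-1,2l\}$ that $T$ separates contribute to $\Sigma_T$. There are at most $m\min\{p,1-p\}\leq2mp(1-p)$ of them. By Hoeffding's inequality, $\Sigma_T^2\leq2mp(1-p)\tau$ for all $T\in\cD(\omega)$, except with probability $2e^{r-\tau/2}\leq n^{-6}$. This gives \eqref{eq:weak}.

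By induction from the root, with probability $1-O(n^{-6})$, the best split at every node with a large box is continuous whenever it exists.

\subsubsection*{Step 2: The forest uses only nearby labels}

Let $\hb^\circ$ be the tree grown from the same data and the same $\omega$, but with discrete splits removed from consideration at nodes with a large box. Let $\ob^\circ$ be the average of these trees. By Step 1, $\P(\hb\neq\hb^\circ)\lesssim n^{-6}$. The Jensen and Cauchy--Schwarz inequalities give, for every $B$,
\begin{equation}\label{eq:couple}
\E\|\ob-\ob^\circ\|^2\leq4\E\big[M^2\1\{\hb\neq\hb^\circ\}\big]\lesssim n^{-3}\log n.
\end{equation}

Fix $u$, and define
\[
V:=\Big\{u'\in[0,1]^d:\prod_{j}|u'_j-u_j|\leq v\Big\},\qquad O_i:=\big(U_i,\ W_i,\ C_i\1\{U_i\in V\}\big).
\]
If $v\leq1$, then $|V|\leq2^dv\sum_{i<d}\log^i(1/v)/i!$. In all cases, $|V|\leq v\log^dn$ for large $n$.

At nodes with a large box, the modified tree uses only the pairs $(U_i,W_i)$ to split, to stop and to compute leaf values. The first box on the path of $u$ that is not large, if there is one, lies inside $V$. Everything below it depends only on observations in that box. Hence $\hb^\circ(u,c)$ is a function of $\omega$ and of the $O_i$ in the tree's sample. This function does not depend on $\theta$. The same holds for $\ob^\circ(u,c)$, with all the $\omega_b$ and all the $O_i$.

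Changing the sign of $\theta_l$ exchanges the means of the levels $2l-1$ and $2l$. It leaves the law of $(U_i,W_i)$ unchanged. The law of $O_i$ therefore changes only on the event
\begin{equation}\label{eq:event}
\big\{U_i\in V,\ C_i\in\{2l-1,2l\}\big\}.
\end{equation}
This event has probability $2|V|/m$, and on it the mean of $W_i$ moves by $2a$.

\subsubsection*{Step 3: Proof of (a)}

Let $v_1:=(\tau_1/s)^{d/(d+2)}$, and choose
\[
a^2:=\min\Big\{1,\frac{m}{8nv_1\log^dn}\Big\}.
\]
Then $a^2\tau_1/m\leq\tau_1/(sv_1)=v_1^{2/d}$, so $v=v_1$.

Fix the signs other than $\theta_l$, and let $P_\pm$ be the laws of $(O_1,\dots,O_n)$ under $\theta_l=\pm1$. By Step 2, their Kullback--Leibler divergence is $4na^2|V|/m\leq1/2$. Pinsker's inequality gives $\int\min\{dP_+,dP_-\}\geq1/2$. Since $(x-a)^2+(x+a)^2\geq2a^2$ for all $x$, we obtain, conditionally on the $\omega_b$ and hence unconditionally,
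\[
\E\big(\ob^\circ(u,c)-\beta(u,c)\big)^2\geq a^2/2,\qquad c\in\{2l-1,2l\}.
\]
At least two thirds of the levels belong to a pair. Integrating over $u$ and using \eqref{eq:couple},
\[
\cR(a)\geq a^2/6-O(n^{-3}\log n).
\]
Finally,
\[
a^2\geq\tfrac18(\log n)^{-d-4}\min\Big\{1,\frac mn\Big(\frac sr\Big)^{d/(d+2)}\Big\}.
\]
The second entry of the minimum equals $(s/n)^{d/(d+2)}\rho(r)$. It is at least $1/n$ because $r\leq m$, so the remainder is negligible.

\subsubsection*{Step 4: Proof of (b)}

Take $a=1$ and put $x:=n^{2/(d+2)}\tau_1^{d/(d+2)}/m$, so that $x\leq(\log n)^4/\rho(r)\leq1$. Since $s\leq n$,
\begin{equation}\label{eq:few}
sv/m\leq\max\{x,x^{1+d/2}\}=x\leq(\log n)^4/\rho(r).
\end{equation}
Fix $u$ and $c\in\{2l-1,2l\}$. Let $F$ be the event that \eqref{eq:event} occurs for some observation in the tree's sample. Then $\P(F)\leq2s|V|/m\leq2(\log n)^{-5}$.

By Step 2, $\E[\hb^\circ(u,c)\1_{F^c}|\theta]$ does not depend on $\theta_l$. Therefore
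\[
\big|\E[g_\theta(c)\hb^\circ(u,c)]\big|\leq\E[M\1_F]\lesssim(\log n)^{-2}.
\]
Averaging over $u$, $c$ and the trees, and using \eqref{eq:couple}, we find
\begin{equation}\label{eq:orth}
\E\langle g_\theta,\ob\rangle\to0.
\end{equation}
On the other hand, $\langle g_\theta,\beta\rangle=\|g_\theta\|^2\in[1-1/m,1]$ and $m\to\infty$. By the Cauchy--Schwarz inequality, $\cR(1)\geq(\E\langle g_\theta,\beta-\ob\rangle)^2\to1$.

\subsubsection*{Step 5: Proof of (c)}

It suffices to prove \eqref{eq:orth} again. The hypothesis and $m\leq n$ imply $n\gamma\geq1$, and then $m\gamma\geq\rho(1/\gamma)\geq(\log n)^{d+9}$.

Put $q:=\lceil\gamma^{-1}\log^2n\rceil$. Let $\cS$ consist of the sets that contain at most $q+1$ levels or omit at most $q+1$ levels. Define $\tau$, $\tau_1$ and $v$ as above, with $a=1$ and $r:=2\gamma^{-1}\log^3n$. Then $|\cS|\leq3e^r$ for large $n$, so the argument of Step 1 up to \eqref{eq:weak} applies to this family. The bound \eqref{eq:few} also applies, and so
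\begin{equation}\label{eq:few2}
q+\tau+sv\lesssim m/\log^3n.
\end{equation}

Fix $u$. Consider one of the first $q$ nodes on its main path. Suppose that its box is large, that its longest side is among the offered columns, and that it is split. The node retains at least $m-q\geq m/2$ levels. Every one-versus-rest split has $G\leq4s|A|/m$, so the chosen split is continuous by \eqref{eq:weak}. Its empirical gain is at least that of the median cut of the longest side. Lemma \ref{lem:gain}(b), \eqref{eq:large} and \eqref{eq:median} then give $G\gtrsim s|A|h^2$. By \eqref{eq:pop}, $t(1-t)\gtrsim1$, so the volume is multiplied by a factor bounded away from one.

Given the data and the past, the longest side is offered with probability at least $\gamma$. By the Chernoff bound, $q$ such trials produce at least $\frac12\log^2n$ successes with probability $1-O(n^{-6})$. As $v\geq1/n$, the path ends or reaches a box of volume at most $v$ within $q$ steps, with probability $1-O(n^{-6})$.

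Such a box has size $\lesssim sv+\tau$ by Lemma \ref{lem:gain}(a), and each later split removes at least one observation. By \eqref{eq:few2}, the whole path removes $O(m/\log^3n)$ levels. The function $\hb(u,\cdot)$ is constant on the remaining levels, and $g_\theta$ sums to zero. Hence
\[
\Big|\frac1m\sum_cg_\theta(c)\hb(u,c)\Big|\lesssim\frac{M}{\log^3n}
\]
with probability $1-O(n^{-6})$. The left side is always at most $M$. Taking expectations and integrating over $u$ proves \eqref{eq:orth}.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

The risk is bounded by \eqref{eq:honest}, so we may assume $\rho:=\rho(r)\leq(\log n)^{-4}$. Put
\[
h_0:=(r/n)^{1/(d+2)}\leq1,\qquad\nu(A):=s_0|A|/m.
\]
If all sides of $A$ are at least $h_0$, then $\nu(A)\geq1/(2\rho)\geq\frac12\log^4n$. We work on the event of Lemma \ref{lem:path}. By \eqref{eq:honest}, its complement contributes $O(n^{-2})\lesssim\rho$ to the risk.

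\subsubsection*{Step 1: All sides remain at least $h_0$}

This holds at the root and is preserved by discrete splits. Suppose it holds at a node $R=A\times S$ that is cut along coordinate $j$ with gain $\hG$. Write $N:=|S|\nu(A)$, and let $h$ be the longest side.

The stopping rule gives $\hG\geq\min\{r,|S|\}\log^3n$, so Lemma \ref{lem:path}(b) yields $\hG\lesssim Nh_j^2$. The median cut of the longest side is admissible and has gain at most $\hG$, so the same lemma yields $Nh^2\lesssim\hG$. Thus $h\lesssim h_j$, and
\[
\min\{r,|S|\}\log^3n\lesssim Nh_j^2\lesssim nh_j^{d+2}|S|/m.
\]
Since $m\min\{r,|S|\}/|S|\geq r$, we get $h_j\gtrsim h_0(\log n)^{3/(d+2)}$. Both children have $j$th side at least $\alpha h_j/2$, which exceeds $h_0$ for large $n$.

\subsubsection*{Step 2: Approximation error in a leaf}

Let $R=A\times S$ be a leaf, and write $\nu=\nu(A)$ and $r':=\min\{r,|S|\}$. Every admissible split of $R$ has gain below $r'\log^3n$. Applying Lemma \ref{lem:path}(b) to the median cut of the longest side gives
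\begin{equation}\label{eq:side}
h^2\lesssim(\log n)^3/\nu.
\end{equation}

For $c\in S$, let $n_c:=\widehat N_{A\times\{c\}}\geq\nu/2$ and $x_c:=\oW_{A\times\{c\}}-\oW_R$. Then $\sum_cn_cx_c=0$. List the positive $x_c$ as $x_{(1)}\geq x_{(2)}\geq\cdots$. For $i\leq r'$, the first $i$ levels in this list form a proper subset $T$ of $S$ that belongs to $\cD_r$. Its gain is at least
\[
\frac{(\sum_{c\in T}n_cx_c)^2}{\sum_{c\in T}n_c}\geq\frac{i\nu}{2}\,x_{(i)}^2.
\]
So $x_{(i)}^2\leq2r'(\log n)^3/(\nu\min\{i,r'\})$ for every $i$. The negative values are treated in the same way. Summing over $i$,
\[
\frac1{|S|}\sum_{c\in S}x_c^2\lesssim(\log n)^4/\nu.
\]
For $u\in A$ and $c\in S$, Lemma \ref{lem:path}(a) and \eqref{eq:side} give $(\beta(u,c)-\oW_R)^2\lesssim x_c^2+(\log n)^3/\nu$. The variance of $\beta$ on $R$ is therefore $\lesssim(\log n)^4/\nu\lesssim\rho\log^4n$.

\subsubsection*{Step 3: Estimation error}

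Every leaf has $s\mu(R)\geq\nu(A)\geq1/(2\rho)$. By \eqref{eq:honest}, the conditional expectation of $\|\hb-\Pi\beta\|^2$ is $\lesssim\rho$. Adding the bound from Step 2 completes the proof.\qed

\section{Auxiliary Lemmas and Proofs}\label{A:lemmas}

We use Bernstein's inequality in the following form \citep[Theorem 2.10]{BLM}. If $\xi_i$ are independent and $\sum_i\E|\xi_i|^p\leq p!\,\sigma^2b^{p-2}/2$ for all integers $p\geq2$, then $|\sum_i(\xi_i-\E\xi_i)|\leq\sigma\sqrt{2x}+bx$ with probability at least $1-2e^{-x}$.

\begin{lemma}[Uniform approximation of gains]\label{lem:gain}
Suppose Assumption \ref{ass} holds with $|\beta|\leq L$. Let $r\geq1$ and $\tau:=r\log^2n$. Fix a family $\cS$ of at most $3e^r$ subsets of $[m]$, and weights $w_i\in[0,\log n]$ with sum $s_0\leq n$. For large $n$, the following hold with probability at least $1-n^{-6}$.
\begin{itemize}
\item[(a)] For every cell $R=A\times S$ with $S\in\cS$ and every $\ell\in\{0,1,2\}$,
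\[
\Big|\sum_iw_iW_i^\ell\1_R(Z_i)-s_0\E[W^\ell\1_R(Z)]\Big|\lesssim\sqrt{s_0\mu(R)\tau}+\tau.
\]
\item[(b)] For every split into two such cells of positive weight, $|\hG^{1/2}-G^{1/2}|\lesssim\sqrt\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi$ be one of the nonnegative variables $1$, $W_+$, $W_-$ and $W^2$. Then $\E[\xi^p|Z]\leq p!K^p$, so
\[
\sum_i\E\big[(w_i\xi_i\1_R(Z_i))^p\big]\leq s_0\mu(R)(\log n)^{p-1}p!K^p.
\]
Apply Bernstein's inequality with $x$ a large multiple of $r\log n$. A union bound gives the required deviation bound for $\xi$, for all $S\in\cS$ and all boxes whose endpoints are multiples of $1/n$. Any other box lies between two such boxes, the inner one possibly empty, whose volumes differ by at most $2d/n$. Since $\xi\geq0$ and $s_0\leq n$, the bound extends to all boxes. This proves (a).

For (b), write $N_e:=s_0\mu(R_e)$ for $e=1,2$, with $N_1\leq N_2$. By (a), there is a constant $K$ such that $N_e\geq K\tau$ implies
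\[
\widehat N_{R_e}=N_e\big(1+O(\sqrt{\tau/N_e})\big)\geq N_e/2,\qquad\oW_{R_e}=\beta_{R_e}+O(\sqrt{\tau/N_e}).
\]
If $N_1\geq K\tau$, substitute these expressions into $\hG^{1/2}$. The claim follows because $N_1N_2/(N_1+N_2)\asymp N_1$ and $\beta$ is bounded.

If $N_1<K\tau$, then $G\leq4L^2N_1\lesssim\tau$, and it suffices to show $\hG\lesssim\tau$. When $N_2\geq K\tau$, the mean $\oW_{R_2}$ is bounded, and
\[
\hG\leq2\sum_iw_iW_i^2\1_{R_1}(Z_i)+2\widehat N_{R_1}\oW_{R_2}^2\lesssim\tau.
\]
When $N_2<K\tau$, we have $\hG\leq\sum_iw_iW_i^2\1_{R_1\cup R_2}(Z_i)\lesssim\tau$.
\end{proof}

The next lemma controls continuous gains at the adaptively chosen sets of levels, with an error that does not grow with $m$. It rests on the fact that discrete splits never use the positions of observations within the current box.

\begin{lemma}[Continuous gains after discrete splits]\label{lem:path}
Consider the tree of Theorem \ref{thm:upper} under Assumption \ref{ass}, with $\beta\in\cF$. With probability $1-O(n^{-2})$, the following hold at every node $R=A\times S$ with $\nu:=s_0|A|/m\geq\frac12\log^4n$.
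\begin{itemize}
\item[(a)] For each $c\in S$, $\widehat N_{A\times\{c\}}=(1+o(1))\nu$ and $(\oW_{A\times\{c\}}-\beta_{A\times\{c\}})^2\lesssim(\log n)^3/\nu$.
\item[(b)] Let $N:=|S|\nu$. Every admissible continuous split along coordinate $j$ has $t\in[\alpha/2,1-\alpha/2]$ and
\[
K^{-1}\sqrt N\,h_j-K\log n\leq\hG^{1/2}\leq K\sqrt N\,h_j+K\log n.
\]
\end{itemize}
\end{lemma}

\begin{proof}
All sums run over the structure sample. Apply Lemma \ref{lem:gain}(a) to the singletons, with $\log n$ in place of $r$. This proves (a). Summing over $c\in S$ also gives, uniformly over all nonempty $S$,
\begin{equation}\label{eq:crude}
\widehat N_R=(1+o(1))N,\qquad|\oW_R|\lesssim1,\qquad\sum_{Z_i\in R}W_i^2\lesssim N.
\end{equation}
In the same way, the left child $A^-\times S$ of a cut has size $(t+o(1))N$. So admissible cuts have $t\in[\alpha/2,1-\alpha/2]$, and
\begin{equation}\label{eq:Q}
\hG\asymp Q^2/N,\qquad Q:=\sum_{Z_i\in R}(W_i-\oW_R)\big(\1\{U_i\in A^-\}-t\big).
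\end{equation}
With probability $1-O(n^{-2})$, any two sample values of a coordinate differ by more than $n^{-4}$. All boxes in the tree, and all their candidate children, then have endpoints that are multiples of $n^{-4}$. We call such boxes grid boxes. There are polynomially many of them.

For grid boxes $A^-\subset A$ that form a cut along $j$, define
\[
p(c,w):=\P(U\in A^-\mid U\in A,\ C=c,\ W=w),\qquad p_i:=p(C_i,W_i).
\]
Write $Q=Q_1+Q_2$, where
\[
Q_1:=\sum_{Z_i\in R}(W_i-\oW_R)\big(\1\{U_i\in A^-\}-p_i\big),\qquad Q_2:=\sum_{Z_i\in R}(W_i-\oW_R)(p_i-t).
\]

\emph{The term $Q_1$.} A \emph{skeleton} consists of a level $c_0$, nested grid boxes $A_0\supseteq\dots\supseteq A_J=A$ with $J\leq\kappa_\alpha\log_2n$, and integers $q_0,\dots,q_J\in\{0,\dots,m\}$. There are $\exp(O(\log^2n))$ skeletons.

Each skeleton defines a random set of levels as follows. Start from $S=[m]$. For $l=0,\dots,J$, repeat $q_l$ times: make the best discrete split of $A_l\times S$, if there is one, and keep the part containing $c_0$. Every node of the tree arises from some skeleton, because a path has at most $\kappa_\alpha\log_2n$ continuous splits.

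Fix a skeleton and a cut of its last box. The set $S$ that it defines is measurable with respect to
\[
\mathcal G:=\sigma\big(C_i,\ W_i,\ \1\{U_i\in A_l\}:\ \text{all }i,\ 0\leq l\leq J\big).
\]
So are the index set $\{i:Z_i\in A\times S\}$ and the coefficients $W_i-\oW_R$. Since the boxes are nested, the indicators $\1\{U_i\in A^-\}$ for $U_i\in A$ are, given $\mathcal G$, independent Bernoulli variables with means $p_i$. Hoeffding's inequality gives
\[
\P\Big(Q_1^2>x\sum_{Z_i\in R}(W_i-\oW_R)^2\ \Big|\ \mathcal G\Big)\leq2e^{-2x}.
\]
Take $x$ to be a large multiple of $\log^2n$, and take a union bound over skeletons and cuts. By \eqref{eq:crude}, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:Q1}
|Q_1|\lesssim\sqrt N\log n
\end{equation}
at all the nodes under consideration.

\emph{The term $Q_2$.} Given $U\in A$, $C=c$ and $W=w$, the density of $U$ is proportional to $\exp\{-(w-\beta(u,c))^2/2\}$ on $A$. Its $j$th marginal varies by a factor of at most $\exp\{L(L+|w|)h_j\}$. The log-odds of $p(c,w)$ and of $t$ thus differ by at most $L(L+|w|)h_j$, and
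\[
|p(c,w)-t|\lesssim(1+|w|)h_j.
\]
Apply Bernstein's inequality to $W_i^\ell(p_i-t)\1\{Z_i\in A\times\{c\}\}/h_j$ for $\ell\in\{0,1\}$. Take a union bound over levels, grid boxes and cuts. With probability $1-O(n^{-2})$, each sum $\sum_{Z_i\in A\times\{c\}}W_i^\ell(p_i-t)$ is within $O(h_j\sqrt{\nu\log n})=o(\nu h_j)$ of its mean.

By the definition of $p$, that mean is zero for $\ell=0$. For $\ell=1$ it equals $-\nu t(1-t)(\beta_{A^+\times\{c\}}-\beta_{A^-\times\{c\}})$, where $A^+:=A\setminus A^-$. Summing over $c\in S$ and using $|\oW_R|\lesssim1$, we obtain, for all $S$ simultaneously,
\[
Q_2=-Nt(1-t)\big(\beta_{A^+\times S}-\beta_{A^-\times S}\big)+o(Nh_j).
\]
By \eqref{eq:pop}, $|Q_2|\asymp Nh_j$. Combining this with \eqref{eq:Q} and \eqref{eq:Q1} proves (b).
\end{proof}

\end{document}
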